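# A SHORT PROOF OF THE CANON–CULLUM–POLAK NECESSARY CONDITION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Canon, Cullum and Polak [1] derived the principal necessary conditions of nonlinear programming and discrete optimal control from one theorem. It is a multiplier rule for continuously differentiable problems in which the constraint set is described only through a convex cone, called a linearization. The purpose of this paper is to prove that theorem, Theorem 1 of [1], under its original hypotheses, by minimizing one explicit function once.

The known proofs follow two routes. The route of [1], found also in Halkin [2] and in Motta and Rampazzo [3], combines a separation theorem, the construction of a simplex, and Brouwer's fixed point theorem. The more elementary route is the penalty method of McShane [4]; see Bertsekas and Ozdaglar [5] for closed constraint sets, and Haeser and Santos [6] for a recent short version. To obtain Theorem 1 by that method, one reduces the problem to polytopes, solves a sequence of penalized problems, proves that their solutions converge, normalizes the approximate multipliers, extracts a limit, and passes from the polytopes back to the cone. For equality constraints alone, short elementary proofs were given by Brezhneva, Tret'yakov and Wright [7] and by Brinkhuis and Protasov [8].

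The first part of this paper proves Theorem 1 from a finite covering of a hemisphere and one minimum over a simplex. It uses no separation, fixed point or implicit function theorem, and no sequence of problems, points or multipliers. The ideas have antecedents. Minimizing the norm of a residual plus a multiple of a distance comes from Ekeland [9] and Clarke [10], and is standard in the theory of metric regularity [11]. Lemma 1 is a solvability statement of the type proved by Robinson [12], and the elimination of dependent vectors is Carathéodory's [13]. The contribution here is the arrangement. The directions are chosen in advance, and the penalty is the sum of their coefficients. This one term keeps the minimizer off the outer face of the simplex and also permits a minimizer that uses only linearly independent directions, which is exactly what the definition of a linearization requires.

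The second part proves Theorem 1′ of [1], the extension to linearizations of the second kind, which is credited there to Neustadt and left to the reader. When the maps defining the linearization are continuously differentiable, no fixed point theorem is needed. When they are only continuous, the last step is the classical application of Brouwer's theorem, and we claim no simplification of that step. The Appendix shows that Theorem 1′ in turn implies Brouwer's theorem.

## I. THE BASIC PROBLEM

### Statement of the Problem

We are given a set $\Omega\subset E^n$ and functions $f:E^n\to E^1$ and $r:E^n\to E^m$. The Basic Problem is to minimize $f(z)$ subject to $z\in\Omega$ and $r(z)=0$. We write $F=(f,r)$, number its components from $0$ to $m$, and denote its Jacobian matrix by $F'(z)$. Norms are Euclidean. A cone is a set closed under multiplication by positive scalars; it need not contain the origin.

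### Necessary Condition for Optimality

**Definition.** A convex cone $C\subset E^n$ is a *linearization of the first kind* of $\Omega$ at $\hat z\in\Omega$ if, whenever $v_1,\dots,v_k\in C$ are linearly independent, there is an $\epsilon>0$ with

$$\operatorname{co}\{\hat z,\ \hat z+\epsilon v_1,\ \dots,\ \hat z+\epsilon v_k\}\subset\Omega .$$

The inclusion then holds for all smaller $\epsilon$ as well.

**Theorem 1.** *Let $\hat z$ be an optimal solution of the Basic Problem, let $F$ be continuously differentiable near $\hat z$, and let $C$ be a linearization of the first kind of $\Omega$ at $\hat z$. Then there is a nonzero $\psi\in E^{m+1}$, with $\psi^0\le 0$, such that*

$$(1)\qquad \langle\psi,F'(\hat z)v\rangle\le 0\quad\text{for all } v\in\overline C .$$

We call such a $\psi$ a *multiplier*. By continuity, it is enough that (1) hold on $C$. After translating $z$ and subtracting a constant from $f$, we assume from now on that $\hat z=0$ and $F(0)=0$.

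We prove the contrapositive, in a form that will also serve in Section II.

**Lemma 1.** *Let $F$ be continuously differentiable near $0$, with $F(0)=0$, and let $C$ be a linearization of the first kind of $\Omega$ at $0$. Suppose that there is no multiplier. Then there is an $\epsilon>0$ such that, for every $(a,b)\in E^1\times E^m$ with $\|(a,b)\|\le\epsilon$, some $z\in\Omega$ satisfies $f(z)\le a$ and $r(z)=b$.*

**Proof.** Let $H=\{\psi\in E^{m+1}:\|\psi\|=1,\ \psi^0\le0\}$. Since there is no multiplier and $C$ is a cone, each $\psi\in H$ has a $v\in C$ with $\langle\psi,F'(0)v\rangle>1$. This inequality persists when $\psi$ and the point $0$ are moved slightly. As $H$ is compact, there are $v_1,\dots,v_k\in C$ and an open neighborhood $U$ of $0$, on which $F$ is continuously differentiable, such that

$$(2)\qquad \max_i\ \langle\psi,F'(z)v_i\rangle>1\quad\text{for all }\psi\in H,\ z\in U .$$

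Put $z(\lambda)=\sum\lambda_iv_i$ and $\Delta=\{\lambda\in E^k:\lambda\ge0,\ \sum\lambda_i\le\epsilon\}$. Choose $\epsilon>0$ so small that $z(\Delta)\subset U$ and that the inclusion in the Definition holds for each of the finitely many linearly independent subfamilies of $v_1,\dots,v_k$.

Given $(a,b)$, define

$$(3)\qquad R(z)=\big(\max\{f(z)-a,\,0\},\ r(z)-b\big),\qquad P(\lambda)=\|R(z(\lambda))\|+\sum\lambda_i .$$

Among the minimizers of $P$ on the compact set $\Delta$, take one, $\lambda$, with the fewest nonzero components, and let $z=z(\lambda)$. We show that $z\in\Omega$ and $R(z)=0$.

(i) Suppose that the $v_i$ with $\lambda_i>0$ satisfy a nontrivial relation $\sum c_iv_i=0$, with its sign chosen so that $\sum c_i\ge0$. Then some $c_i$ is positive. Replace $\lambda$ by $\lambda-tc$, increasing $t$ from $0$ until one more component vanishes. This leaves $z$ unchanged and does not increase $\sum\lambda_i$, contrary to the choice of $\lambda$. So these $v_i$ are linearly independent, and $z\in\Omega$ by the choice of $\epsilon$.

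(ii) Suppose that $R(z)\ne0$. Then $\sum\lambda_i<P(\lambda)\le P(0)\le\epsilon$, so any $\lambda_i$ can be increased slightly without leaving $\Delta$. The vector $\psi=-R(z)/\|R(z)\|$ lies in $H$. Since $s\mapsto\max\{s,0\}^2$ has derivative $2\max\{s,0\}$, the function $\|R\|^2$ has derivative $v\mapsto2\langle R(z),F'(z)v\rangle$ at $z$. Hence

$$\frac{\partial P}{\partial\lambda_i}(\lambda)=1-\langle\psi,F'(z)v_i\rangle .$$

By (2), this is negative for some $i$, which contradicts minimality. ∎

**Proof of Theorem 1.** If there were no multiplier, Lemma 1 with $(a,b)=(-\epsilon,0)$ would give a $z\in\Omega$ with $r(z)=0$ and $f(z)<f(0)$. ∎

## II. EXTENSION TO LINEARIZATIONS OF THE SECOND KIND

### 1. The General Case

**Definition.** A convex cone $C\subset E^n$ is a *linearization of the second kind* of $\Omega$ at $\hat z\in\Omega$ if, whenever $v_1,\dots,v_k\in C$ are linearly independent, there are an $\epsilon>0$ and a continuous map

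$$\zeta:\operatorname{co}\{\hat z,\ \hat z+\epsilon v_1,\ \dots,\ \hat z+\epsilon v_k\}\to\Omega$$

with $\zeta(\hat z+v)=\hat z+v+o(\|v\|)$ as $v\to0$.

**Theorem 1′.** *Theorem 1 remains true when $C$ is a linearization of the second kind.*

**Proof.** Again let $\hat z=0$ and $F(0)=0$, and suppose that there is no multiplier. Let $b_1,\dots,b_m$ be the unit coordinate vectors of $E^m$, and let $b_0=-(b_1+\dots+b_m)$. The simplex $T=\operatorname{co}\{b_0,\dots,b_m\}$ contains $0$ in its interior.

The cone $C$ is a linearization of the first kind of the set $C\cup\{0\}$ at $0$. Apply Lemma 1 to this set and the linear map $F'(0)$, with small positive multiples of $(-1,b_j)$ as targets. After rescaling, we obtain $w_0,\dots,w_m\in C$ with

$$(4)\qquad f'(0)w_j\le-1,\qquad r'(0)w_j=b_j,\qquad j=0,\dots,m .$$

These vectors are linearly independent. Indeed, if $\sum c_jw_j=0$, then applying $r'(0)$ shows that the $c_j$ are equal, and applying $f'(0)$ shows that they vanish. Let $\epsilon$ and $\zeta$ be given by the Definition for $w_0,\dots,w_m$.

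Let $w$ be the affine map on $T$ with $w(b_j)=w_j$. By (4), $f'(0)w(y)\le-1$ and $r'(0)w(y)=y$ on $T$. For $0<t\le\epsilon$, put $z_t(y)=\zeta(tw(y))\in\Omega$. Since $w$ is bounded,

$$F(z_t(y))/t\ \to\ F'(0)w(y)\quad\text{uniformly on }T\text{ as }t\to0 .$$

So for small $t$ we have $f(z_t(y))<0$ on $T$, and the continuous map $y\mapsto y-r(z_t(y))/t$ takes $T$ into $T$. By Brouwer's theorem (see the Appendix), this map has a fixed point $y$. There $r(z_t(y))=0$, which contradicts the optimality of $0$. ∎

### 2. The Continuously Differentiable Case

Suppose that each $\zeta$ is the restriction of a map of $E^n$ into itself that is continuously differentiable near $0$. The last paragraph of the preceding proof can then be replaced by an appeal to Theorem 1.

Let $S=\operatorname{co}\{0,\epsilon w_0,\dots,\epsilon w_m\}$. The origin minimizes $f\circ\zeta$ on $S$ subject to $r\circ\zeta=0$. The cone generated by the $w_j$ is a linearization of the first kind of $S$ at $0$, and $\zeta'(0)w_j=w_j$. Theorem 1 therefore gives a nonzero $\psi=(\psi^0,\pi)$, with $\psi^0\le0$, such that

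$$\psi^0f'(0)w_j+\langle\pi,b_j\rangle\le0,\qquad j=0,\dots,m .$$

Adding these inequalities and using (4) and $\sum b_j=0$, we get $\psi^0\ge0$, so $\psi^0=0$. The numbers $\langle\pi,b_j\rangle$ are then nonpositive with sum zero, so $\pi=0$. This is a contradiction.

**Remark.** The only application of Theorem 1′ worked out in [1] is the discrete maximum principle. The map $\zeta$ used there, given by formula (39) of that paper, is of the type just considered.

## CONCLUSION

For continuously differentiable data and a linearization of the first kind, the necessary condition of [1] follows from the covering (2) and one minimization of the function $P$ in (3). The same argument, used twice, covers linearizations of the second kind with continuously differentiable maps. Thus none of the applications worked out in [1] requires a fixed point theorem to obtain its multiplier from Theorem 1 or 1′. Topology enters only when the maps $\zeta$ are merely continuous.

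## APPENDIX. THE BROUWER FIXED POINT THEOREM

The following form of the theorem [14] was used in Section II.1, and nowhere else.

**Brouwer's Theorem.** *Every continuous map of a simplex in $E^m$ into itself has a fixed point.*

It is well known to be equivalent to the statement that no continuous map of the closed unit ball of $E^m$ to its boundary fixes the boundary pointwise. We deduce that statement from Theorem 1′. Any proof of Theorem 1′ in full generality is therefore, with a few more lines, a proof of Brouwer's theorem.

Suppose that $\rho$ is such a map, and extend it by $\rho(y)=y$ for $\|y\|>1$. Then $\rho$ is continuous and never zero, and $\|\rho(y)-y\|\le2$. For $z=(s,y)\in E^1\times E^m$, set

$$f(z)=-s,\qquad r(z)=y,\qquad \Omega=\{0\}\cup\{z:y\ne0\},\qquad C=\{z:s>0\} .$$

The origin is the only feasible point, so it is optimal. Define $\zeta(0)=0$ and $\zeta(s,y)=(s,\ s^2\rho(y/s^2))$ for $s>0$. Then $\|\zeta(z)-z\|\le2s^2$, and $\zeta$ maps $C\cup\{0\}$ continuously into $\Omega$. Hence $C$ is a linearization of the second kind of $\Omega$ at $0$.

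Theorem 1′ gives a nonzero $(\psi^0,\pi)$, with $\psi^0\le0$, such that $-\psi^0s+\langle\pi,y\rangle\le0$ for all $s>0$ and all $y$. This forces $\pi=0$ and then $\psi^0=0$, a contradiction. ∎
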